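\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prp}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{asp}{Assumption}

\newcommand{\E}{\operatorname{\mathbb{E}}}
\renewcommand{\P}{\operatorname{\mathbb{P}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Leb}{\operatorname{Leb}}
\def\d{{\rm d}}
\def\eps{\varepsilon}
\def\cC{\mathcal{C}}
\def\cI{\mathcal{I}}
\def\cL{\mathcal{L}}
\def\bbR{\mathbb{R}}

\begin{document}

\title{Exact and Efficient Confidence Sets for Template Matching with Ranks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A known bounded periodic template is shifted by an unknown amount, sampled on a regular one-dimensional grid, and observed through an unknown memoryless channel. We assume only that a larger template value gives a stochastically larger response. From the ranks of the responses we construct a confidence set for the shift whose coverage is at least nominal, in finite samples, for every such template and channel. If the template is Lipschitz with an identifiable shift, and the channel is continuously differentiable in quadratic mean with positive Fisher information, the same set is asymptotically as short as the optimal interval for a known channel. In additive noise with finite variance and Fisher information, versions with fixed scores obey the Hodges--Lehmann and Chernoff--Savage bounds at every signal-to-noise ratio. Under random sampling and smoothness conditions, the underlying test extends to images and to parametric transformations other than shifts, where it keeps its finite-sample level and attains the semiparametric information bound.
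\end{abstract}

\noindent{\small{\bf Keywords:} matched filter, distribution-free inference, stochastic monotonicity, adaptive rank tests, semiparametric efficiency}

\section{Introduction}

A known template is usually located in a noisy signal by maximizing the correlation between the signal and shifts of the template. When the noise has heavy tails or the sensor response is unknown, the signal is often replaced by its ranks first. \citet{AZb} developed a theory for this rank matched filter, following their study of M-estimators \citep{AZa}. For a smooth periodic template in additive noise, they show that it is $\sqrt n$-consistent and asymptotically normal, provided the population criterion peaks only at the true shift. They leave that last property as a conjecture.

Classical rank methods come with two guarantees. Their error rates hold in finite samples whatever the noise, and their efficiency relative to least squares is bounded below \citep{HL,CS}. The rank matched filter has neither. The responses are not identically distributed, so the law of their ranks depends on the noise. And although its relative efficiency is about $0.95$ in the Gaussian examples of \citet{AZb}, it tends to zero for one of their templates as the noise level decreases (Section~\ref{sec:are}). Ranking residuals restores both guarantees in the additive model. But residuals are not available when the sensor is nonlinear in an unknown way, and they are not identically distributed when the noise depends on the signal, as with counts or one-bit measurements.

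We recover both guarantees without residuals. Finite-sample coverage requires only that the response be stochastically increasing in the template value. For Lipschitz templates and regular channels it costs nothing to first order, even in comparison with a statistician who knows the channel. The idea is to rank each response among those taken where the template is slightly higher, or slightly lower. The direction is chosen so that, under the null hypothesis, the unknown channel can only decrease the test statistic. A periodic template crosses each level as often upward as downward, which makes the errors in these local ranks cancel.

The closest earlier work is that of \citet{HSBS}. They test conditional independence under stochastic monotonicity, with finite-sample validity, by swapping responses within ordered pairs. Our null hypothesis is of the same type. What we add is a test that attains the information bound for an unknown channel, including channels whose score function is not monotone. To our knowledge, no procedure was known to have both properties. \citet{RW} obtained such a combination for the mean of a bounded variable. Finite-sample confidence sets in related models are given by \citet{DL} for isotonic quantile curves and by \citet{HR} for change points. The asymptotic information in ranks is studied for transformation models by \citet{BR} and \citet{HB}.

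Several of our ingredients are classical: the coupling argument for monotone rank tests \citep{Leh}, stratified ranking \citep{vE}, placements of one sample within another \citep{OW}, and estimated scores \citep{Haj,Ber}.

\subsection{Model and methods}
\label{sec:model}

Let $n\ge3$ and $x_i:=i/n$. We observe independent real variables
\begin{equation}\label{model}
Y_i\sim P_{f(x_i-\theta^*)},\qquad i=1,\dots,n .
\end{equation}
The \emph{template} $f:\bbR\to[0,1]$ is known, Borel and 1-periodic. (Any bounded template can be rescaled to this range.) The \emph{shift} $\theta^*\in\bbR/\mathbb Z$ is unknown, and so is the \emph{channel} $(P_u:u\in[0,1])$, whose distribution functions we denote by $F_u$.

\begin{asp}\label{asp:mon}
For every $y$, $F_u(y)$ is nonincreasing in $u$.
\end{asp}

This covers $Y_i=f(x_i-\theta^*)+Z_i$ with arbitrary iid noise, followed by any nondecreasing distortion, such as clipping or quantization. It is the only assumption needed for coverage. The next two are used to study length.

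\begin{asp}\label{asp:f}
The template is $L$-Lipschitz with range $[0,1]$, and $f(\cdot-t)\ne f$ unless $t$ is an integer.
\end{asp}

\begin{asp}\label{asp:reg}
Each $P_u$ has a density $p_u$ with respect to a common measure. The map $u\mapsto\sqrt{p_u}$ is continuously differentiable from $[0,1]$ into $L^2$, with derivative $\frac12\ell_u\sqrt{p_u}$, and $I(u):=\int\ell_u^2p_u>0$ for all $u$.
\end{asp}

Assumption~\ref{asp:reg} holds for additive noise with finite Fisher information followed by any strictly increasing distortion, for Poisson counts with mean $a+bu$ where $a,b>0$, and for probit responses.

Ties are broken at random: we attach to each $Y_i$ an independent uniform variable $\xi_i$ and compare the pairs $(Y_i,\xi_i)$ lexicographically. Let $R_i$ be the rank of $Y_i$, and for a set $A$ of sites let $\hat F_A(y):=|A|^{-1}\#\{j\in A:Y_j<y\}$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2[0,1]$.

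Fix $\alpha\in(0,1)$. A candidate shift $\theta$ determines \emph{levels} and \emph{weights}
\[
u_i:=f(x_i-\theta),\qquad c_i:=n(u_{i+1}-u_i),
\]
with indices taken modulo $n$. Our confidence set $\cC_n$ consists of all $\theta$ that pass the following two tests.

\paragraph{The screening test.} This test uses the rank matched filter to discard distant shifts. It rejects $\theta$ if, for some $j\in\{1,\dots,n-1\}$,
\begin{equation}\label{screen}
\sum_i\frac{R_i}{n}(u_{i+j}-u_i)>\Big(2\log(n^2/\alpha)\sum_i(u_{i+j}-u_i)^2\Big)^{1/2}.
\end{equation}

\paragraph{The band test.} This test is built in four steps.

\emph{Bands.} Reserve the multiples of $\lceil n^{1/4}\rceil$ as a learning set $\cL$. Let $N:=\lceil n^{3/4}\rceil$, $t_b:=b/N$, and $E_b:=[t_{b-1},t_b)$ for $b=1,\dots,N$, the last interval being closed. The $b$th band is
\[
B_b:=\{i\notin\cL:u_i\in E_b\},\qquad B_0=B_{N+1}:=\emptyset .
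\]
Let $t_b':=t_b\pm1/(2\log n)$, with the plus sign when $t_b\le1/2$. Let $\cL_b$ and $\cL_b'$ be the sets of learning sites whose levels are within $n^{-1/4}$ of $t_b$ and of $t_b'$. Call $b$ \emph{active} if $|B_b|\ge n^{1/5}$ and $|\cL_b|,|\cL_b'|\ge n^{2/5}$.

\emph{Contrasts.} Let $a_b^\pm:=\sum_{i\in B_b}c_i^\pm$, where $c_i^+$ and $c_i^-$ are the positive and negative parts of $c_i$. Put $m_b:=\min(a_{b-1}^+,a_{b+1}^-)$ if $b$ is active, and $m_b:=0$ otherwise. With $0/0:=0$, define
\[
w_{bi}(c):=\begin{cases}
\ \ m_bc_i^+/a_{b-1}^+ & i\in B_{b-1},\\
-m_bc_i^-/a_{b+1}^- & i\in B_{b+1},\\
\ \ 0&\text{otherwise.}
\end{cases}
\]
The $b$th contrast is nonnegative below band $b$, nonpositive above it, and sums to zero. The weight lost in this construction is
\[
\eps(c):=\frac1n\sum_i\Big|c_i-\sum_bw_{bi}(c)\Big|=\frac1n\Big(\sum_i|c_i|-2\sum_bm_b\Big).
\]
Let $\eps:=\eps(c)+\eps(-c)$ and $K:=\lceil\min(\log n,\eps^{-1/4})\rceil$. These do not depend on the responses.

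\emph{Scores.} Let $e_k(v):=\sqrt2\cos(\pi kv)$, and let $\Pi_K$ be the orthogonal projection onto the span of $e_1,\dots,e_K$. For active $b$, the \emph{learned score} is
\begin{equation}\label{learned}
s_b:=\sum_{k=1}^K\hat\beta_{bk}e_k,\qquad
\hat\beta_{bk}:=\frac{1}{(t_b'-t_b)|\cL_b'|}\sum_{i\in\cL_b'}e_k\big(\hat F_{\cL_b}(Y_i)\big).
\end{equation}
Alternatively, one can use \emph{fixed scores} $s_b:=\Pi_KJ^\circ$, for a given $J^\circ\in L^2[0,1]$ with integral zero. Let $\Lambda$ be the largest Lipschitz constant of the $s_b$. Then $s_b=g_b^+-g_b^-$, where the functions
\[
g_b^\pm(v):=\tfrac12\big(\Lambda(v-\tfrac12)\pm s_b(v)\big)
\]
are nondecreasing.

\emph{Statistic.} Define
\begin{equation}\label{S}
S(c):=\sum_{b\text{ active}}\sum_i\Big[w_{bi}(c)\,g_b^+\big(\hat F_{B_b}(Y_i)\big)+w_{bi}(-c)\,g_b^-\big(\hat F_{B_b}(Y_i)\big)\Big],
\end{equation}
and $T:=\max\{S(c),S(-c)\}$. Let $T^0$ be the same statistic, with the same scores, computed after replacing the responses outside $\cL$ by iid uniform variables. Its law given the scores is known and can be simulated. The test rejects $\theta$ if $T$ exceeds $q$, the $(1-\alpha+\alpha/n)$-quantile of that law.

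The set $\cC_n$ depends on the data only through the ranks $R_1,\dots,R_n$.

\subsection{Content}
Section~\ref{sec:theory} states the results: coverage in Section~\ref{sec:cov}, optimal length in Section~\ref{sec:len}, efficiency with fixed scores in Section~\ref{sec:are}, and the extension to images and other transformations in Section~\ref{sec:gen}. Section~\ref{sec:disc} discusses limitations, and Section~\ref{sec:proofs} contains the proofs.

\section{Theoretical properties}
\label{sec:theory}

\subsection{Coverage}
\label{sec:cov}

\begin{theorem}\label{thm:cov}
Under Assumption~\ref{asp:mon}, with learned or fixed scores,
\[
\P(\theta^*\in\cC_n)\ge1-\alpha
\]
for every $n\ge3$, every template and every $\theta^*$.
\end{theorem}

The calibration of the band test involves no approximation. When $P_u$ does not depend on $u$, the statistics $T$ and $T^0$ have the same law. The proof also shows that the band test is valid for arbitrary levels and weights, and therefore for any design and any family of transformations.

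The screening test rests on a rearrangement inequality. We note in passing that its population version settles the conjecture of \citet[Assumption~3]{AZb}. Their criterion is
\[
M(\theta)=\int_0^1r(f(x))f(x+\theta^*-\theta)\,\d x,\qquad r(a):=\int_0^1\P\big(Z-Z'\le a-f(x)\big)\,\d x,
\]
where $Z,Z'$ are independent noise variables. Since $f$ is continuous and $0$ is in the support of $Z-Z'$, the function $r$ is strictly increasing on the range of $f$. Its antiderivative $G$ therefore satisfies $r(a)(a'-a)<G(a')-G(a)$ for distinct $a,a'$ in that range. Taking $a=f(x)$ and $a'=f(x+\theta^*-\theta)$ and integrating gives $M(\theta)<M(\theta^*)$ for $\theta\ne\theta^*$.

\subsection{Length and optimality}
\label{sec:len}

Let $z$ be the upper $\alpha/2$ quantile of the standard normal distribution, and let $u_i^*,c_i^*$ be the levels and weights at $\theta^*$. When the channel is known, the Fisher information for the shift, per observation, is
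\[
\cI:=\int_0^1f'(x)^2I(f(x))\,\d x .
\]
The Wald interval around an efficient estimator is then, to first order,
\[
\cC_n^*:=\Big[\theta_n^*-\frac z{\sqrt{n\cI}},\ \theta_n^*+\frac z{\sqrt{n\cI}}\Big],\qquad
\theta_n^*:=\theta^*-\frac1{n\cI}\sum_ic_i^*\ell_{u_i^*}(Y_i).
\]
Our main result says that $\cC_n$ reproduces this interval. We write $\Leb$ for Lebesgue measure and $\triangle$ for symmetric difference.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{asp:mon}--\ref{asp:reg}, with learned scores, and uniformly in $\theta^*$,
\[
\sqrt n\,\E\big[\Leb(\cC_n\triangle\cC_n^*)\big]\to0,
\qquad\text{and hence}\qquad
\sqrt n\,\E\big[\Leb(\cC_n)\big]\to\frac{2z}{\sqrt{\cI}} .
\]
\end{theorem}

The constant cannot be improved, even using the raw responses and the true channel. This follows from a standard argument going back to \citet{Pratt}.

\begin{prp}\label{prp:lower}
Fix a template and a channel satisfying Assumptions~\ref{asp:f} and~\ref{asp:reg}. If confidence sets $\mathcal D_n$ have coverage at least $1-\alpha$ at every shift for this one channel, then
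\[
\liminf_{n\to\infty}\sqrt n\int_0^1\E_\theta\big[\Leb(\mathcal D_n)\big]\,\d\theta\ge\frac{2z}{\sqrt{\cI}}.
\]
\end{prp}

\subsection{Asymptotic relative efficiency}
\label{sec:are}

Let $J_u:=\ell_u\circ F_u^{-1}$ be the score of the channel on the quantile scale.

\begin{theorem}\label{thm:fixed}
Suppose Assumptions~\ref{asp:mon}--\ref{asp:reg} hold and fixed scores $J^\circ$ are used. Let
\[
\gamma^2:=\|J^\circ\|^2\int_0^1f'(x)^2\,\d x,\qquad
\kappa:=\int_0^1f'(x)^2\langle J^\circ,J_{f(x)}\rangle\,\d x .
\]
If $\kappa\ne0$, then $\sqrt n\,\E[\Leb(\cC_n)]\to2z\gamma/|\kappa|$.
\end{theorem}

In additive noise with variance $\sigma^2$, the function $J_u=J$ does not depend on $u$, and the usual matched filter has asymptotic variance $\sigma^2/\int f'^2$. Measured by the squared ratio of lengths, the efficiency of $\cC_n$ relative to the corresponding Wald interval is $\sigma^2\langle J^\circ,J\rangle^2/\|J^\circ\|^2$. This is the Pitman efficiency of the two-sample rank test with scores $J^\circ$ relative to the $t$-test. The bounds of \citet{HL} and \citet{CS} for that quantity give the following.

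\begin{cor}
Suppose Assumption~\ref{asp:f} holds and the noise is additive, with finite variance and finite Fisher information. Whatever the template and the noise level, the efficiency of $\cC_n$ relative to the usual matched filter is at least $108/125$ with Wilcoxon scores $J^\circ(v)=v-\frac12$, and at least $1$ with normal scores.
\end{cor}

The rank matched filter has no such bound. Let $X$ be uniform on $[0,1]$, let $\Psi$ be the distribution function of $f(X)+Z$, and let $\mu$ be the law of $f(X)$ when $X$ is reweighted by $f'^2$. Since $\int_0^1f'\chi(f)=0$ for any bounded $\chi$, the efficiency formula of \citet[Section~2.3]{AZb} reduces to
\[
\sigma^2\Big(\int\E[\Psi'(u+Z)]\,\mu(\d u)\Big)^2\Big/\int\Var[\Psi(u+Z)]\,\mu(\d u).
\]
Their Template~A is a triangle on a flat background, for which $\mu$ is uniform on $[0,1]$. The first integral is thus at most $1$. Because $f(X)$ has an atom of mass $1/2$ at $0$, under Gaussian noise the variance in the second integral is bounded away from zero for $0\le u\le\sigma$. The efficiency is therefore $O(\sigma)$ as $\sigma\to0$.

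\subsection{Images and other transformations}
\label{sec:gen}

Now let $X_1,\dots,X_n$ be iid with a known law on an arbitrary space. Given the design, let the $Y_i\sim P_{f_{\theta^*}(X_i)}$ be independent. Here $(f_\theta)$ is a known family of $[0,1]$-valued functions indexed by an open subset of $\bbR^p$. We test a value $\theta$, at which the following holds.

\begin{asp}\label{asp:gen}
We have $|f_{\theta'}(x)-f_\theta(x)|\le L|\theta'-\theta|$ for all $x$ and $\theta'$, and $\theta'\mapsto f_{\theta'}(X)$ is almost surely differentiable at $\theta$, with gradient $\dot f(X)$. The vector
\[
c(X):=\dot f(X)-\E[\dot f(X)\mid f_\theta(X)]
\]
vanishes almost surely on $\{f_\theta(X)\in E\}$ for each Lebesgue-null set $E$.
\end{asp}

Take $u_i:=f_\theta(X_i)$ and $c_i:=c(X_i)$, and let $c^j\in\bbR^n$ collect the $j$th coordinates of the $c_i$. Use learned scores, with $\eps:=\sum_j(\eps(c^j)+\eps(-c^j))$, and set
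\[
\hat\cI:=\frac{{\rm Id}}{n}+\frac1n\sum_{b\text{ active}}\|s_b\|^2\sum_{i\in B_b}c_ic_i^\top,\qquad
T:=\sup_{a\in\bbR^p\setminus\{0\}}\frac{\sum_j\big[a_j^+S(c^j)+a_j^-S(-c^j)\big]}{(a^\top\hat\cI a)^{1/2}} .
\]
Reject when $T$ exceeds the $(1-\alpha)$-quantile of $T^0$, which is defined as before.

\begin{theorem}\label{thm:gen}
Under Assumptions~\ref{asp:mon} and~\ref{asp:gen}, this test has level $\alpha$ for every $n\ge3$, conditionally on the design. Suppose also that Assumption~\ref{asp:reg} holds and that
\[
\cI_\theta:=\E\big[I(f_\theta(X))\,c(X)c(X)^\top\big]
\]
is nonsingular. Then the power at $\theta^*=\theta+h/\sqrt n$ converges to $\P\big(\chi^2_p(h^\top\cI_\theta h)>\chi^2_{p,1-\alpha}\big)$, where $\chi_p^2(\cdot)$ is a noncentral chi-squared variable.
\end{theorem}

The matrix $\cI_\theta$ is the efficient information when the channel is unknown. Indeed, the score for $\theta$ is $\dot f(X)\ell_{f_\theta(X)}(Y)$, and every score for the channel is a function of $(f_\theta(X),Y)$. Projecting onto such functions gives $\E[\dot f\mid f_\theta]\,\ell_{f_\theta}(Y)$, which is a limit of scores obtained by monotonically relabeling the levels. The residual has covariance $\cI_\theta$. For a binary response and a linear index, this is the bound of \citet{KS}.

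For shifts of a Lipschitz image on a torus of any dimension, sampled uniformly, Assumption~\ref{asp:gen} holds by the coarea formula. Moreover $\E[\dot f\mid f_\theta]=0$, because $\chi(f)\nabla f$ is a gradient for any bounded $\chi$. In that case the test has the same limiting power as the score test for a known channel.

\section{Discussion}
\label{sec:disc}

Some restriction on the channel is necessary. If the levels $u_i$ are distinct and the channel is arbitrary, the null hypothesis contains every product distribution, so no valid test has power. This is an elementary instance of the obstruction described by \citet{SP}.

The random design in Theorem~\ref{thm:gen} cannot always be replaced by a grid. Consider $f(x)=(1+\cos2\pi x_1)/2$ on a grid of $n=m^k$ points in dimension $k$. The ordering of the levels is the same for all shifts $\theta_1\in(0,1/(2m))$, so these shifts generate the same set of distributions under Assumption~\ref{asp:mon}. At any of them, a valid confidence set has expected length at least $(1-\alpha)/(2m)$. For $k\ge3$ this is of larger order than $n^{-1/2}$.

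Our results have further limits. We measure size by Lebesgue measure and do not prove that $\cC_n$ is connected. Coverage holds for discontinuous templates, but we make no claim about length in that case. Finally, the tuning constants were chosen to keep the proofs short, and we report no simulations. Their values have no effect on coverage, but they will matter for length at moderate sample sizes.

\section{Proofs}
\label{sec:proofs}

\subsection{Preliminaries}

From now on an observation includes its tie-breaking variable, and
\[
H_u(Y):=(1-\xi)F_u(Y-)+\xi F_u(Y).
\]
The function $H_u$ is nondecreasing in the observation. Under Assumption~\ref{asp:mon} it is nonincreasing in $u$. If $Y\sim P_u$, then $H_u(Y)$ is uniform and $F_u^{-1}(H_u(Y))$ returns the response almost surely. When $Y_i\sim P_{u_i^*}$, the variables
\[
U_i:=H_{u_i^*}(Y_i)
\]
are therefore iid uniform. We write $\hat G_A$ for the empirical distribution function of $(U_i:i\in A)$, and $\E_u$ for expectation under $P_u$. The letters $C$ and $\tau$ denote positive constants that may change from line to line and depend only on the template, the channel, $J^\circ$ and $\alpha$.

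We use two standard inequalities.
\begin{itemize}
\item The Dvoretzky--Kiefer--Wolfowitz (DKW) inequality \citep{Mas} states that $\P(\sup_v|\hat G_A(v)-v|>t)\le2e^{-2|A|t^2}$.
\item The bounded differences inequality \citep{McD} concerns a function of independent variables that changes by at most $D_j$ when the $j$th variable changes. It exceeds its mean by more than $t$ with probability at most $\exp(-2t^2/\sum_jD_j^2)$.
\end{itemize}

The next three lemmas use the differentiability in Assumption~\ref{asp:reg}, but not the positivity of $I$.

\begin{lem}\label{lem:chan}
\begin{enumerate}
\item[(a)] The total variation distance between $P_u$ and $P_{u'}$, and hence $\sup|H_u-H_{u'}|$, is at most $C|u-u'|$.
\item[(b)] The map $u\mapsto J_u$ is continuous into $L^2[0,1]$, with $\int J_u=0$ and $\|J_u\|^2=I(u)$.
\item[(c)] There is a nondecreasing $\omega$ with $\omega(0+)=0$ such that, for bounded $\varphi$ with $\int\varphi=0$,
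\[
\big|\E_{u+\delta}[\varphi(H_u(Y))]-\delta\langle\varphi,J_u\rangle\big|\le|\delta|\,\omega(|\delta|)\|\varphi\|+C\delta^2\sup|\varphi| .
\]
\item[(d)] If $|u_i^*-t|\le\rho$ for all $i\in A$, then $\sup|\hat F_A-H_t|\le\sup_v|\hat G_A(v)-v|+C\rho$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\psi_u:=\sqrt{p_u}$. This map is Lipschitz into $L^2$, which gives (a).

For (b), differentiating $\int\psi_u^2=1$ gives $\int J_u=0$, and $\|J_u\|^2=4\int\dot\psi_u^2$ is continuous. For continuous $\varphi$, the quantity $\langle\varphi,J_u\rangle=2\int\varphi(H_u)\psi_u\dot\psi_u$ is continuous by (a). Weak continuity together with continuity of the norm gives continuity.

For (c), integrate $\varphi(H_u)$ against
\[
p_{u+\delta}-p_u=2\psi_u(\psi_{u+\delta}-\psi_u)+(\psi_{u+\delta}-\psi_u)^2 .
\]
Since $\dot\psi$ is uniformly continuous, $\psi_{u+\delta}-\psi_u=\delta\dot\psi_u+o(\delta)$ in $L^2$, uniformly in $u$. The Cauchy--Schwarz inequality then gives the bound.

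For (d), $Y_j<y$ implies $H_t(Y_j)\le H_t(y)$, and $H_t(Y_j)<H_t(y)$ implies $Y_j<y$. It remains to note that $|H_t(Y_j)-U_j|\le C\rho$ by (a).
\end{proof}

In the next two lemmas, the $Y_i\sim P_{u_i^*}$ are independent and the band test is built from levels $u_i$ and weights $c_i$. These are arbitrary arrays such that, with $\delta_i:=u_i^*-u_i$,
\begin{equation}\label{array}
\max_i|c_i|\le C,\qquad\max_i|\delta_i|\le\frac{C\log n}{\sqrt n},\qquad\eps\to0 .
\end{equation}
All $o(1)$ terms are uniform over arrays that share these bounds. Note that $K\to\infty$, $K\le1+\log n$ and $K^3\eps\to0$.

Let $J_u^\circ:=J_u$ for learned scores and $J_u^\circ:=J^\circ$ for fixed scores. The set $\{J_u^\circ\}$ is compact in $L^2$ and consists of centered functions. Consequently $\Pi_KJ_u^\circ\to J_u^\circ$ uniformly in $u$, and the functions $(J_u^\circ)^2$ are uniformly integrable.

\begin{lem}\label{lem:score}
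There is a deterministic sequence $\eta_n\to0$ such that, for large $n$ and with probability at least $1-1/n$,
\begin{equation}\label{good}
\max_{b\text{ active}}\|s_b-J^\circ_{t_b}\|\le\eta_n .
\end{equation}
\end{lem}

\begin{proof}
Only learned scores need an argument. Let
\[
\beta_{bk}:=\frac{\E_{t_b'}[e_k(H_{t_b}(Y))]}{t_b'-t_b},\qquad\bar s_b:=\sum_{k\le K}\beta_{bk}e_k .
\]
The true levels of the sites in $\cL_b$ and $\cL_b'$ are within $Cn^{-1/4}$ of $t_b$ and $t_b'$, and both sets have at least $n^{2/5}$ elements. By Lemma~\ref{lem:chan}(d) and the DKW inequality, $\sup|\hat F_{\cL_b}-H_{t_b}|\le Cn^{-1/6}$. By Lemma~\ref{lem:chan}(a) and bounded differences, the average of $e_k(H_{t_b}(Y_i))$ over $\cL_b'$ is within $Cn^{-1/6}$ of $\E_{t_b'}[e_k(H_{t_b}(Y))]$. These bounds hold for all active $b$ and all $k\le K$ outside an event of probability at most $CNK\exp(-\tau n^{1/15})$. When they hold, $|\hat\beta_{bk}-\beta_{bk}|\le Ckn^{-1/6}\log n$, so that $\|s_b-\bar s_b\|=o(1)$.

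Any $\varphi$ of norm one in the span of $e_1,\dots,e_K$ has $\sup|\varphi|\le\sqrt{2K}$. Lemma~\ref{lem:chan}(c) therefore gives
\[
\|\bar s_b-\Pi_KJ_{t_b}\|\le\omega(1/\log n)+C\sqrt K/\log n=o(1).
\]
Finally, $\|\Pi_KJ_{t_b}-J_{t_b}\|=o(1)$ uniformly in $b$.
\end{proof}

The following expansion is the core of the argument. A primed sum runs over $i\notin\cL$, and $|\delta|$ is the Euclidean norm of $(\delta_i)$.

\begin{lem}\label{lem:exp}
Condition on the learning sample, and suppose that \eqref{array} and \eqref{good} hold. Then
\[
\frac{S(c)}{\sqrt n}=\frac1{\sqrt n}{\sum_i}'c_iJ^\circ_{u_i}(U_i)+\frac1{\sqrt n}{\sum_i}'c_i\delta_i\langle J^\circ_{u_i},J_{u_i}\rangle+\varrho+\zeta,
\]
where $\varrho$ is nonrandom with $|\varrho|\le o(1)(1+|\delta|)$, and $\E[\zeta^2]=o(1)$.
\end{lem}

\begin{proof}
By \eqref{good} the norms $\|s_b\|$ are bounded, so $\Lambda\le CK^{3/2}$. The functions $g_b^\pm$ are centered, $\Lambda$-Lipschitz and bounded by $\Lambda$.

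\emph{Step 1: replacing the local ranks.} Consider either of the two sums in \eqref{S}, and write its ingredients as $w_{bi}$ and $g_b$. Let
\[
\Delta_b:=g_b\circ\hat F_{B_b}-g_b\circ H_{t_b},\qquad D_b:=\sum_iw_{bi}\Delta_b(Y_i).
\]
All sites in $B_{b-1}\cup B_b\cup B_{b+1}$ have true levels within $\rho:=Cn^{-1/2}\log n$ of $t_b$. By Lemma~\ref{lem:chan}(d) and the DKW inequality, $\E[\sup\Delta_b^2]\le C\Lambda^2n^{-1/5}$.

Given the responses in $B_b$, the terms of $D_b$ are independent. Because $\sum_iw_{bi}=0$, the conditional mean of $D_b$ is
\[
\bar D_b=\sum_iw_{bi}\big(\E_{u_i^*}[\Delta_b]-\E_{t_b}[\Delta_b]\big),
\qquad\text{so that}\qquad
|\bar D_b|\le C\rho\sup|\Delta_b|\sum_i|w_{bi}| .
\]
Since $\sum_{b,i}|w_{bi}|\le Cn$, the $L^2$ norm of $\sum_b\bar D_b$ is at most $C\Lambda n^{2/5}\log n$.

The variables $D_b-\bar D_b$ are centered, with variances at most $C\Lambda^2n^{-1/5}\sum_iw_{bi}^2$. Two of them are independent when their indices differ by three or more. Their sum thus has variance at most $C\Lambda^2n^{4/5}$. Hence $\sum_bD_b=o(\sqrt n)$ in $L^2$.

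Next, replace $H_{t_b}(Y_i)$ by $H_{u_i}(Y_i)$. Since $|t_b-u_i|\le2/N$ whenever $w_{bi}\ne0$, this changes the sum by at most $C\Lambda n/N=o(\sqrt n)$. Altogether, up to a term that is $o(\sqrt n)$ in $L^2$,
\begin{equation}\label{lin}
S(c)={\sum_i}'\varphi_i(H_{u_i}(Y_i)),\qquad\varphi_i:=\sum_b\big[w_{bi}(c)g_b^++w_{bi}(-c)g_b^-\big].
\end{equation}
Each $\varphi_i$ is centered, and its supremum norm and Lipschitz constant are at most $CK^{3/2}$.

\emph{Step 2: recombining the monotone parts.} Inactive bands and the indices $0$ and $N+1$ carry no contrast. For these, define $g_b^\pm$ by the usual formula from $s_b:=\Pi_KJ^\circ_{t_b\wedge1}$. This does not change $\varphi_i$.

Let $i\in B_b$, and put $w_i:=\sum_{b'}w_{b'i}(c)$ and $\tilde w_i:=\sum_{b'}w_{b'i}(-c)$. Then
\[
\varphi_i=w_ig^+_{b+1}+\tilde w_ig^-_{b-1}\ \text{ if }c_i>0,\qquad
\varphi_i=w_ig^+_{b-1}+\tilde w_ig^-_{b+1}\ \text{ if }c_i\le0 .
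\]
If $(w_i,\tilde w_i)$ were equal to $(c_i,-c_i)$, the terms in $\Lambda$ would cancel and leave $\frac12c_i(s_{b-1}+s_{b+1})$ in both cases. The numbers $|w_i-c_i|+|\tilde w_i+c_i|$ are bounded and sum to at most $n\eps$. By \eqref{good} and the uniform continuity of $u\mapsto J_u^\circ$,
\begin{equation}\label{phi}
\frac1n{\sum_i}'\|\varphi_i-c_iJ^\circ_{u_i}\|^2\le CK^3\eps+o(1)=o(1).
\end{equation}

\emph{Step 3: mean and variance.} By Lemma~\ref{lem:chan}(c), \eqref{phi} and the Cauchy--Schwarz inequality, the mean of the sum in \eqref{lin} is
\[
{\sum_i}'c_i\delta_i\langle J^\circ_{u_i},J_{u_i}\rangle+o(\sqrt n)|\delta|+O(K^{3/2}|\delta|^2).
\]
The last term is $o(\sqrt n)$, because $|\delta|\le C\log n$. Finally, $|H_{u_i}(Y_i)-U_i|\le C|\delta_i|$, so that
\[
\Var\Big[{\sum_i}'\big(\varphi_i(H_{u_i}(Y_i))-c_iJ^\circ_{u_i}(U_i)\big)\Big]\le CK^3|\delta|^2+2{\sum_i}'\|\varphi_i-c_iJ^\circ_{u_i}\|^2=o(n).
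\]
Since the variables $J^\circ_{u_i}(U_i)$ are centered, this proves the lemma.
\end{proof}

We verify the condition $\eps\to0$ with the following criterion.

\begin{lem}\label{lem:bal}
Let the weights be bounded, and let $\nu\ge0$ be integrable and vanish outside $[0,1]$. Suppose that, for both signs,
\begin{equation}\label{bal}
\sum_b\Big|\frac{a_b^\pm}n-\int_{E_b}\nu\Big|\to0,\qquad\text{and}\qquad\sum_{b\text{ inactive}}\int_{E_b}\nu\to0 .
\end{equation}
Then $\eps(c)+\eps(-c)\to0$.
\end{lem}

\begin{proof}
We have $\sum_b|\int_{E_{b\pm1}}\nu-\int_{E_b}\nu|\le\int|\nu(\cdot\pm1/N)-\nu|\to0$. Hence $n^{-1}\sum_bm_b\to\int\nu$. Also $n^{-1}\sum_i|c_i|\to2\int\nu$, since the learning sites contribute $O(n^{-1/4})$. Thus $\eps(c)\to0$, and the same argument applies to $-c$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cov}}

Take $\theta=\theta^*$, so that $u_i=u_i^*$.

\emph{The band test.} If $u_i\le u_j$ and $Y_j<Y_i$, then
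\[
U_j=H_{u_j}(Y_j)\le H_{u_i}(Y_j)\le H_{u_i}(Y_i)=U_i .
\]
The $U_i$ are almost surely distinct. It follows that
\[
\hat F_{B_b}(Y_i)\le\hat G_{B_b}(U_i)\ \text{ for }i\in B_{b-1},\qquad
\hat F_{B_b}(Y_i)\ge\hat G_{B_b}(U_i)\ \text{ for }i\in B_{b+1}.
\]
The contrasts are nonnegative on $B_{b-1}$ and nonpositive on $B_{b+1}$, and the $g_b^\pm$ are nondecreasing. So no term of \eqref{S} decreases when the responses are replaced by the $U_i$. The same holds for $S(-c)$, and hence for any nondecreasing function of such statistics.

Given the learning sample, the scores are fixed and the remaining $U_i$ are iid uniform. Thus $T$ is bounded above by a variable with the law of $T^0$, and $\P(T>q)\le\alpha-\alpha/n$.

\emph{The screening test.} Let $\pi(u,u'):=\E_{u'}[H_u(Y)]$, the probability that a draw from $P_u$ is below an independent draw from $P_{u'}$. Since $\pi(u,u')=1-\pi(u',u)$, it is nondecreasing in $u'$, and $\pi(u,u)=1/2$. Therefore
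\begin{equation}\label{r}
\frac{\E[R_i]}n=r_n(u_i^*),\qquad r_n(u):=\frac1{2n}+\frac1n\sum_l\pi(u_l^*,u),
\end{equation}
with $r_n$ nondecreasing. Fix $j$ and let $d_i:=u_{i+j}-u_i$. The rearrangement inequality gives $\sum_id_i\,r_n(u_i)\le0$.

Changing $Y_l$ changes $Q:=\sum_id_iR_i/n$ by at most $|d_l|+n^{-1}\sum_i|d_i|$. The squares of these bounds sum to at most $4|d|^2$. Hence, for any independent responses and any $t>0$,
\begin{equation}\label{conc}
\P\big(\pm(Q-\E[Q])>t|d|\big)\le e^{-t^2/2}.
\end{equation}
Each inequality in \eqref{screen} thus holds with probability at most $\alpha/n^2$. The screening test has level $\alpha/n$, which completes the proof.

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:fixed}}

We treat both theorems together, with
\[
\gamma^2:=\int_0^1f'^2\|J_f^\circ\|^2,\qquad\kappa:=\int_0^1f'^2\langle J_f^\circ,J_f\rangle .
\]
For learned scores, $\gamma^2=\kappa=\cI$. Write $\theta=\theta^*+h/\sqrt n$ with $|h|\le\sqrt n/2$. All estimates below are uniform in $\theta^*$.

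Let $\omega_f(t):=\sup_{|s|\le t}\|f'(\cdot+s)-f'\|$, which tends to zero with $t$. The weight $c_i$ is the average of $f'(\cdot-\theta)$ over $[x_i,x_{i+1}]$. So the step function with values $c_i$ is within $2\omega_f(1/n)$ of $f'(\cdot-\theta)$ in $L^2$. In particular, for continuous $\chi$ and uniformly in $\theta$,
\begin{equation}\label{riem}
\frac1n\sum_i|c_i|\to\int_0^1|f'|,\qquad\frac1n{\sum_i}'c_i^2\chi(u_i)\to\int_0^1f'^2\chi(f).
\end{equation}

\emph{Step 1: $\eps\to0$ uniformly in $\theta$.} The template needs an interval of length at least $t/L$ to cross a range of levels of length $t$. Hence $|B_b|\ge\tau n^{1/4}$ and $|\cL_b|,|\cL_b'|\ge\tau n^{1/2}$, so all bands are active for large $n$.

Let $2\nu(u)$ be the number of solutions of $f(x)=u$ in a period. By Banach's indicatrix theorem, $2\int\nu=\int_0^1|f'|$. Let $2\nu_n(u)$ be the number of \emph{steps} $(u_i,u_{i+1})$ that have $u$ strictly between their endpoints. By the intermediate value theorem $\nu_n\le\nu$, and by \eqref{riem} $\int\nu_n\to\int\nu$. Thus $\nu_n\to\nu$ in $L^1$.

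The steps form a closed loop. For all but finitely many $u$, therefore, exactly $\nu_n(u)$ steps cross $u$ upward and $\nu_n(u)$ cross it downward. So $\int_{E_b}\nu_n$ is the total length lying in $E_b$ of the upward steps, and also of the downward steps.

On the other hand, $a_b^+/n$ and $a_b^-/n$ are the total lengths of the upward and downward steps that start at a site of $B_b$. The two counts differ only through two kinds of steps. Those that start in $\cL$ have total length $O(n^{-1/4})$. Those that meet one of the $t_b$ lie within $L/n$ of these points, in a set of measure $O(N/n)$. Their total length is at most the integral of $2\nu$ over that set, which tends to zero. This proves \eqref{bal}, and Lemma~\ref{lem:bal} applies.

\emph{Step 2: the band test for $|h|\le\log n$.} In this range \eqref{array} holds, with $|\delta|\le L|h|$. Let
\[
W_n:=\frac1{\sqrt n}{\sum_i}'c_i^*J^\circ_{u_i^*}(U_i).
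\]
By \eqref{riem} and Lindeberg's theorem, $W_n$ has bounded variance and converges weakly to $N(0,\gamma^2)$. We have $n^{-1}\sum_i(c_i-c_i^*)^2\le\omega_f(|h|/\sqrt n)^2$, and $u\mapsto J_u^\circ$ is uniformly continuous. So the first sum in Lemma~\ref{lem:exp} differs from $W_n$ by $o(1)$ in $L^2$.

Next, $\delta_i$ is within $2L/n$ of the average over $[x_i,x_{i+1}]$ of the function
\[
x\mapsto f(x-\theta^*)-f(x-\theta)=\int_0^{h/\sqrt n}f'(x-\theta+t)\,\d t .
\]
By Jensen's inequality,
\begin{equation}\label{delta}
\sum_i\big(\delta_i-hc_i/\sqrt n\big)^2\le2h^2\omega_f(|h|/\sqrt n)^2+C/n .
\end{equation}
With \eqref{riem}, this shows that the second sum in Lemma~\ref{lem:exp} is $\kappa h+o(1)(1+|h|)$. Applying the lemma to $c$ and to $-c$, we get, conditionally on any learning sample that satisfies \eqref{good},
\begin{equation}\label{local}
\frac{S(\pm c)}{\sqrt n}=\pm(W_n+\kappa h)+\varrho_\pm+\zeta_\pm .
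\end{equation}
Here $\varrho_\pm$ is nonrandom, $|\varrho_\pm|\le o(1)(1+|h|)$, and $\E[\zeta_\pm^2]=o(1)$.

Lemma~\ref{lem:exp} also applies, with the same scores, to the channel in which every $P_u$ is uniform. This shows that $T^0/\sqrt n$ converges weakly to $|N(0,\gamma^2)|$. Hence $q/\sqrt n\to\gamma z$, uniformly in $\theta$ and in scores that satisfy \eqref{good}.

\emph{Step 3: the screening test for fixed $h$.} By Lemma~\ref{lem:chan}(a), $\pi$ is Lipschitz. So $\E[R_i]/n$ is within $C|h|/\sqrt n$ of the value it would have if $\theta$ were the true shift. For every $j$, the statistic $Q$ of the preceding proof then has $\E[Q]\le C|h||d|$. By \eqref{conc}, the probability of rejection is at most
\[
n\exp\Big(-\tfrac12\big(\sqrt{2\log(n^2/\alpha)}-C|h|\big)^2\Big)\to0 .
\]

\emph{Step 4: the screening test for $|h|>\log n$.} We first show that the function $r_n$ in \eqref{r} satisfies $r_n'\ge\tau$ on $[0,1]$ for large $n$. The derivative $\partial_2\pi(u,u')=\int H_u\,\ell_{u'}p_{u'}$ is nonnegative and jointly continuous. On the diagonal it equals
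\[
\int_0^1vJ_u(v)\,\d v=\int_0^1\Big(\int_v^1J_u\Big)\d v .
\]
When $Y\sim P_{u'}$, the variable $H_u(Y)$ is at least the uniform variable $H_{u'}(Y)$ if $u'>u$, and at most that variable if $u'<u$. Lemma~\ref{lem:chan}(c), applied to centered indicators, then gives $\int_v^1J_u\ge0$ for all $v$. These integrals cannot all vanish, because $I(u)>0$. By compactness, $\partial_2\pi\ge\tau$ in a strip around the diagonal. A fraction of the levels $u_l^*$ that is bounded below lies within any fixed distance of any $u$, and the claim follows.

Choose $j$ with $j/n$ within $1/n$ of $\theta-\theta^*$ modulo 1. Then $u_{i+j}=u_i^*+O(1/n)$ and $d_i=\delta_i+O(1/n)$. If $G_n$ is an antiderivative of $r_n$, strong convexity gives
\[
r_n(u_i^*)\delta_i\ge G_n(u_i^*)-G_n(u_i)+\tau\delta_i^2 .
\]
Since $\sum_iG_n(u_i^*)=\sum_iG_n(u_{i+j})+O(1)=\sum_iG_n(u_i)+O(1)$, we get $\E[Q]\ge\tau|d|^2-C$.

By Assumption~\ref{asp:f}, $\|f(\cdot-t)-f\|^2/t^2$ is continuous and positive for $0<|t|\le1/2$, and it tends to $\|f'\|^2>0$ as $t\to0$. Comparing sums with integrals gives $|d|^2\ge\tau h^2-C\ge\tau\log^2n-C$. The threshold in \eqref{screen} is thus $o(|d|^2)$, and \eqref{conc} yields
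\[
\P(\theta\in\cC_n)\le\exp(-\tau\log^2n).
\]

\emph{Step 5: integration.} Let $\mathcal H_n:=\{h\in\bbR:|W_n+\kappa h|\le\gamma z\}$, an interval of length $2z\gamma/|\kappa|$. Let $p_n(h)$ be the probability that exactly one of the events $\{\theta\in\cC_n\}$ and $\{h\in\mathcal H_n\}$ occurs.

For fixed $h$, Lemma~\ref{lem:score} and Steps 2 and 3 give $p_n(h)\to0$. For $C\le|h|\le\log n$, Lemma~\ref{lem:score}, \eqref{local} and Chebyshev's inequality give $p_n(h)\le C/h^2+1/n$. By dominated convergence, $\int_{|h|\le\log n}p_n(h)\,\d h\to0$.

Outside this range, the rescaled set $\cC_n$ has expected measure $o(1)$ by Step~4. So does $\mathcal H_n$, because $W_n$ is tight. By Fubini's theorem,
\[
\sqrt n\,\E\big[\Leb\big(\cC_n\triangle(\theta^*+\mathcal H_n/\sqrt n)\big)\big]\to0,
\]
which proves Theorem~\ref{thm:fixed}.

For learned scores, $J_{u_i^*}(U_i)=\ell_{u_i^*}(Y_i)$. Adding the learning sites to $W_n$ changes it by $o(1)$ in $L^2$ and turns $\theta^*+\mathcal H_n/\sqrt n$ into $\cC_n^*$. This proves Theorem~\ref{thm:main}.

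\subsection{Proof of Proposition~\ref{prp:lower}}

By Fubini's theorem, the quantity to be bounded equals $\int_0^1V_n(\theta)\,\d\theta$, where
\[
V_n(\theta):=\int_{|h|\le\sqrt n/2}\P_{\theta+h/\sqrt n}(\theta\in\mathcal D_n)\,\d h .
\]
Fix $\theta$. Assumption~\ref{asp:reg}, \eqref{riem}, \eqref{delta} and the uniform integrability of the $J_u^2$ give the usual conditions for local asymptotic normality, with information $\cI$. The integrands are equicontinuous in $h$, so every subsequence has a further subsequence along which they converge pointwise.

A pointwise limit of power functions is a power function in the limit experiment \citep[Theorem~15.1]{vdV}. The limit therefore has the form $\int a(w)\phi(w-h\sqrt\cI)\,\d w$, where $\phi$ is the standard normal density, $0\le a\le1$, and $\int a\phi\ge1-\alpha$. Its integral over $h$ is $\int a/\sqrt\cI$. Under these constraints $\int a$ is smallest for the indicator of $[-z,z]$. By Fatou's lemma, $\liminf V_n(\theta)\ge2z/\sqrt\cI$. A second application of Fatou's lemma, in $\theta$, concludes the proof.

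\subsection{Proof of Theorem~\ref{thm:gen}}

The statistic $T$ is a nondecreasing function of the $S(\pm c^j)$, and $\hat\cI$ depends only on the design and the learning sample. The level therefore follows as in the proof of Theorem~\ref{thm:cov}.

We check that \eqref{bal} holds in probability for each coordinate of $c$, whose index we drop. By Assumption~\ref{asp:gen}, and because $\E[c(X)\mid f_\theta(X)]=0$, the two measures $E\mapsto\E[c(X)^\pm;f_\theta(X)\in E]$ are equal and have a density $\nu$. Thus $\E[a_b^\pm]=(n-|\cL|)\int_{E_b}\nu$. Moreover,
\[
\sum_b\Var[a_b^\pm]^{1/2}\le C\sqrt{nN}=o(n).
\]
This gives the first part of \eqref{bal}.

For $u\in E_b$, let $\nu_1(u),\nu_2(u),\nu_3(u)$ be the averages of $\nu$ over $E_b$ and over the intervals of radius $n^{-1/4}$ around $t_b$ and $t_b'$. These averaging operators are uniformly bounded on $L^1$, and they converge to the identity on continuous functions. So each $\nu_l$ converges to $\nu$ in $L^1$, and
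\[
\int_{\{\nu_l<1/\log n\}}\nu\le\int|\nu-\nu_l|+\frac1{\log n}\to0 .
\]
We also have $\P(f_\theta(X)\in E)\ge\int_E\nu/(2L)$ for every $E$. On a band where all three averages are at least $1/\log n$, the binomial count $|B_b|$ thus has mean at least $\tau n^{1/4}/\log n$, and $|\cL_b|$ and $|\cL_b'|$ have means at least $\tau n^{1/2}/\log n$. By Chernoff's bound, all such bands are active with probability tending to one. This gives the second part of \eqref{bal}.

Let $\theta^*=\theta+h/\sqrt n$. Then $|\delta_i|\le L|h|/\sqrt n$. By dominated convergence and the law of large numbers, in probability,
\[
\frac1n{\sum_i}'I(u_i)c_ic_i^\top\to\cI_\theta,\qquad
\frac1{\sqrt n}{\sum_i}'I(u_i)c_i\delta_i\to\E\big[I(f_\theta(X))\,c(X)\dot f(X)^\top\big]h=\cI_\theta h .
\]
The last equality uses $\E[c(X)\mid f_\theta(X)]=0$. Passing to subsequences, we may condition on a sequence of designs along which these limits and \eqref{bal} hold.

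By Lemma~\ref{lem:bal}, \eqref{array} holds. Lemma~\ref{lem:score} gives $\hat\cI\to\cI_\theta$, since by \eqref{bal} the inactive bands carry total weight $o(n)$. By Lemma~\ref{lem:exp} and Lindeberg's theorem, the statistics $S(\pm c^j)/\sqrt n$ converge jointly to $\pm W_j$, where $W\sim N(\cI_\theta h,\cI_\theta)$. Hence $T/\sqrt n$ converges weakly to
\[
\sup_{a\ne0}\frac{a^\top W}{(a^\top\cI_\theta a)^{1/2}}=\big(W^\top\cI_\theta^{-1}W\big)^{1/2}.
\]
The same argument for the uniform channel shows that $T^0/\sqrt n$ has this limit with $W\sim N(0,\cI_\theta)$. The critical value, divided by $\sqrt n$, therefore tends to $(\chi^2_{p,1-\alpha})^{1/2}$, and the result follows.

\end{document}
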